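# The Maximum Degree of a Linear Complementarity Problem and the Index of Locally Unique Solutions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\beta_n=\binom{n-1}{\lfloor n/2\rfloor}$. We prove that for every real $n\times n$ matrix there is a nonempty open cone of constant vectors for which the linear complementarity problem has at most $\beta_n$ solutions. This determines the maximum degree of a linear complementarity map: for $n\ge2$ the degrees that occur are exactly the integers from $-\beta_n$ to $\beta_n$. A locally unique solution of a linear complementarity problem with $k\ge1$ degenerate indices therefore has index at most $\beta_k$ in absolute value. The same sharp bound holds for nonlinear problems under Mangasarian's sufficient condition for local uniqueness, and it extends to variational inequalities over polyhedra under the corresponding condition. We also show that $\beta_m$ is the largest sum of reduced Betti numbers of a nonempty lower level set of a quadratic function on a polytope with $m\ge2$ facets.

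## 1. Introduction

Mangasarian [10] characterized the locally unique solutions of the linear complementarity problem

$$x\ge0,\qquad Mx+q\ge0,\qquad x^T(Mx+q)=0. \tag{1.1}$$

His criterion is that a certain homogeneous problem, with one complementary pair for each degenerate index, has only the zero solution. Unlike conditions that require positive principal minors, it allows a solution to vanish or to split when $q$ is perturbed. The usual measure of this behavior is the topological index [3,5,6,7]: a solution of index $d$ splits into at least $|d|$ solutions under almost every small perturbation. We ask how large the index of a locally unique solution can be.

The basic case is $q=0$, with the origin as the only solution. Then $M$ is called an $R_0$-matrix, and the index of the origin is called the degree of $M$. The degree was studied by Howe and Stone [7]; see also [3,16]. Morris [12] took up the problem of its maximum value, giving bounds and a class of matrices of high degree. To our knowledge the maximum has remained unknown, and the published upper bounds are of the order $2^n$ of the number of complementary cones [13].

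We show that the maximum is

$$\beta_n=\binom{n-1}{\lfloor n/2\rfloor}\sim\frac{2^n}{\sqrt{2\pi n}}.$$

The upper bound does not depend on cancellation of signs. For an arbitrary matrix and a generic constant vector, the feasible polyhedron has at most $n\beta_n$ almost complementary rays (Theorem 2.2). Hence among the $n$ problems obtained by making one component of $q$ very negative, at least one has no more than $\beta_n$ solutions (Theorem 2.3).

This result is used to find all degrees of $R_0$-matrices of order $n\ge2$ (Theorem 3.2). In Section 4 we bound the index of a solution of a variational inequality over a polyhedron, assuming the analogue of Mangasarian's condition (Theorem 4.1). The bound depends only on the number of facets of the critical cone. It specializes to linear and nonlinear complementarity problems (Corollaries 4.2 and 4.3). Section 5 gives the sharp bound on Betti numbers of lower level sets of quadratic programs (Theorem 5.1).

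The proof of Theorem 2.2 borrows two ideas from the upper bound theorem for polytopes. Sweeping a polytope in two opposite directions goes back to McMullen [11]. Bounding the resulting system of sets by a dimension count is the method of Alon and Kalai [1]; see also Kalai [9] for subcomplexes of polytopes. What is added here is a dimension count that uses complementarity (Lemma 2.1), together with averaging over the missing label.

The numbers themselves have appeared in related extremal problems. The number $n\beta_n$ is O'Neil's [14] maximum for the edges of a cube cut by a hyperplane. The number $\beta_n$ is the Björner–Kalai [2] maximum for the sum of the reduced Betti numbers of a simplicial complex on $n$ vertices. We believe that degree $\beta_n$ already occurs among the examples of [12], and we claim no novelty for that lower bound.

Throughout, $e$ is a vector of ones, $e_i$ is a unit vector, $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. We put $\beta_0=1$.

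## 2. Almost Complementary Rays

Let $C$ be a real $n\times2n$ matrix of rank $n\ge1$, with columns $C_1,\dots,C_{2n}$. We study the problem of finding $z\in R^{2n}$ with

$$Cz=q,\qquad z\ge0,\qquad z_jz_{n+j}=0\quad(j=1,\dots,n). \tag{2.1}$$

Problem (1.1) is the case $C=(-M\ \ I)$. The indices $j$ and $n+j$ form the $j$th *pair*.

Call $q$ *generic* if it is not in the span of any $n-1$ columns of $C$. The generic vectors form the complement of finitely many hyperplanes through the origin. If $q$ is generic and $Cz=q$, then

$$\text{the columns } C_j \text{ with } z_j\ne0 \text{ span } R^n. \tag{2.2}$$

So for generic $q$, a solution of (2.1) has exactly one positive component in each pair, and it is determined by its support. Moreover, no basic variable of any basis vanishes at a generic $q$. The number of solutions is therefore constant on each connected component of the generic set, and these components are open cones.

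A set $Z\subset\{1,\dots,2n\}$ is *almost complementary with missing label* $i$ if it contains no element of the $i$th pair and exactly one element of each other pair. Thus $|Z|=n-1$.

**2.1 Lemma** (Triangular systems of almost complementary sets) Let $k\ge0$ be an integer and let $Z_1,\dots,Z_r$ be almost complementary sets. Suppose there are sets $D_a\subset Z_a$ with $|D_a|<k$ such that $D_a\not\subset Z_b$ whenever $b<a$. Then

$$r\le\sum_{l=0}^{k}(k-l)\binom nl. \tag{2.3}$$

*Proof* We define real functions on the family of all almost complementary sets. Let $t(Z)$ be the missing label of $Z$, and for $1\le j\le n$ let

$$y_j(Z)=\begin{cases}t(Z)-j&\text{if } j\in Z,\\ 0&\text{otherwise.}\end{cases}$$

Put $\phi_j=y_j$ and $\phi_{n+j}=t-j-y_j$. Checking the three cases $j\in Z$, $n+j\in Z$ and $j=t(Z)$ gives

$$\phi_s(Z)\ne0\iff s\in Z\qquad(s=1,\dots,2n).$$

In particular $\phi_j\phi_{n+j}=0$, that is,

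$$y_j^2=(t-j)y_j. \tag{2.4}$$

Let $p_a=\prod_{s\in D_a}\phi_s$. Then $p_a(Z_a)\neq0$, and $p_a(Z_b)=0$ for $b<a$. Hence $p_1,\dots,p_r$ are linearly independent functions.

Each $p_a$ is a polynomial of degree less than $k$ in $t,y_1,\dots,y_n$. Substituting (2.4) in a monomial lowers its degree in $y$ and does not raise its total degree. Therefore every $p_a$ lies in the span of the functions

$$t^{\alpha}\prod_{j\in S}y_j,\qquad S\subset\{1,\dots,n\},\quad \alpha\ge0,\quad \alpha+|S|<k.$$

The number of these is the right side of (2.3). $\square$

Fix a generic vector $d$ and put

$$\Omega=\{z\mid Cz=d,\ z\ge0\},\qquad \Omega_Z=\{z\in\Omega\mid z_s=0 \text{ for } s\in Z\}.$$

Suppose $Z$ is almost complementary and $\Omega_Z$ is nonempty. By (2.2) the $n+1$ columns outside $Z$ have rank $n$, so the face $\Omega_Z$ lies in a line. If it is unbounded, it is a half-line starting at a vertex of $\Omega$. We then call it an *almost complementary ray*.

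**2.2 Theorem** (Number of almost complementary rays) For generic $d$, the face $\Omega_Z$ is unbounded for at most $n\beta_n$ almost complementary sets $Z$.

*Proof* Choose $\rho>0$ larger than $e^Tz$ at every vertex $z$ of $\Omega$. By (2.2), a point of $\Omega$ has at least $n$ positive components, and it is a vertex if it has exactly $n$. Hence

$$z\in\Omega,\ e^Tz\ge\rho\quad\Longrightarrow\quad z \text{ has at least } n+1 \text{ positive components.} \tag{2.5}$$

Consider the polytope

$$P=\{z\mid Cz=d,\ e^Tz=\rho,\ z\ge0\}.$$

It is given by $n+1$ equations in nonnegative variables. By (2.5), each vertex $v$ has exactly $n+1$ positive components, and these are the basic variables of a basis. So the set $Z(v)=\{s\mid v_s=0\}$ has $n-1$ elements.

An almost complementary ray $\Omega_Z$ meets $P$ in a single point $v$. This point is a face of $P$, hence a vertex, and $Z(v)=Z$. It thus suffices to bound the size of

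$$V=\{v\mid v \text{ is a vertex of } P \text{ and } Z(v) \text{ is almost complementary}\}.$$

Choose $c$ so that $c^Tv$ takes distinct values at distinct vertices of $P$. Eliminating the basic variables at $v$ gives numbers $\gamma_s(v)$ with

$$c^Tz-c^Tv=\sum_{s\in Z(v)}\gamma_s(v)z_s\qquad\text{for all } z\in P.$$

Let $D(v)$ and $U(v)$ be the sets of $s\in Z(v)$ with $\gamma_s(v)<0$ and $\gamma_s(v)>0$ respectively. For any vertex $v'\ne v$ we obtain

$$D(v)\subset Z(v')\Longrightarrow c^Tv'>c^Tv,\qquad U(v)\subset Z(v')\Longrightarrow c^Tv'<c^Tv. \tag{2.6}$$

Since $|D(v)|+|U(v)|\le n-1$, every $v\in V$ satisfies

$$|D(v)|<\lceil n/2\rceil\qquad\text{or}\qquad |U(v)|<\lfloor n/2\rfloor.$$

List the members of $V$ of the first kind in order of increasing $c^Tv$. By (2.6), Lemma 2.1 applies to their sets $Z(v)$ and $D(v)$ with $k=\lceil n/2\rceil$. List those of the second kind in order of decreasing $c^Tv$. The lemma applies to their sets $Z(v)$ and $U(v)$ with $k=\lfloor n/2\rfloor$. Adding the two bounds gives

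$$|V|\le\sum_{l=0}^{\lfloor n/2\rfloor}(n-2l)\binom nl
=n\sum_{l=0}^{\lfloor n/2\rfloor}\left[\binom{n-1}{l}-\binom{n-1}{l-1}\right]=n\beta_n.\qquad\square$$

**2.3 Theorem** (Constant vectors with few solutions) Let $\nu(q)$ be the number of solutions of (2.1), and let $d$ be generic. For all sufficiently large $\lambda$, the vectors $d-\lambda C_{n+i}$ are generic and

$$\frac1n\sum_{i=1}^n\nu(d-\lambda C_{n+i})\le\beta_n. \tag{2.7}$$

In particular $\nu(q)\le\beta_n$ on a nonempty open cone of vectors $q$.

*Proof* A line through $d$ meets each excluded hyperplane at most once. So the $n$ vectors are generic for all large $\lambda$. Take such a $\lambda$ with $\lambda>\rho$, where $\rho$ is as in (2.5).

Let $z$ solve (2.1) with $q=d-\lambda C_{n+i}$. Then $z'=z+\lambda e_{n+i}$ lies in $\Omega$, and $e^Tz'>\rho$. The point $z'$ has at most one positive component in each pair other than the $i$th. By (2.5) it has exactly one in each of those pairs and two in the $i$th. Its zero set $Z$ is therefore almost complementary with missing label $i$.

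The face $\Omega_Z$ is unbounded. Otherwise $z'$ would be a convex combination of vertices of $\Omega$, contrary to $e^Tz'>\rho$.

Since $z_i=z_i'>0$, we have $z_{n+i}=0$. So the support of $z$ is the complement of $Z\cup\{n+i\}$, and $Z$ determines both $i$ and $z$. Theorem 2.2 now gives (2.7).

Some term of the sum is at most $\beta_n$, and $\nu$ is constant on the corresponding component of the generic set. $\square$

**2.4 Corollary** For every real $n\times n$ matrix $M$, problem (1.1) has at most $\beta_n$ solutions for all $q$ in some nonempty open cone. This cone may be chosen to contain a generic vector $q<0$.

*Proof* Apply Theorem 2.3 to $C=(-M\ \ I)$ and a generic $d<0$. $\square$

## 3. The Degree of the Linear Complementarity Problem

Let $L:R^N\to R^N$ be continuous and piecewise affine. A vector $q$ is a *regular value* if each of its preimages is interior to a piece on which $L$ is nonsingular. All vectors outside finitely many hyperplanes are regular values.

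If $\|L(h)\|\to\infty$ as $\|h\|\to\infty$, the Brouwer degree $\deg L$ is defined. It equals the sum of the signs of the Jacobian determinants at the preimages of any regular value. Thus

$$|\deg L|\le|L^{-1}(q)|\qquad\text{for every regular value } q. \tag{3.1}$$

For use in Section 4, we first restate Theorem 2.3 with additional free variables.

**3.1 Lemma** Let $E$ and $C$ be real matrices of sizes $N\times(N-m)$ and $N\times2m$, and let

$$L(u,y)=Eu+C\begin{pmatrix}y^+\\y^-\end{pmatrix},\qquad u\in R^{N-m},\ y\in R^m. \tag{3.2}$$

Then $|L^{-1}(q)|\le\beta_m$ for all $q$ in a nonempty open set.

*Proof* If $E$ has dependent columns, or if $(E\ \ C)$ has rank less than $N$, every linear piece of $L$ is singular. The range then lies in finitely many hyperplanes and the assertion is clear. So assume that neither occurs.

If $m=0$, then $L$ is a bijection. If $m\ge1$, choose an $m\times N$ matrix $T$ of rank $m$ whose null space is the range of $E$. Then $TC$ has rank $m$. The map $(u,y)\mapsto(y^+,y^-)$ is a bijection from $L^{-1}(q)$ onto the solution set of (2.1) with data $TC$ and $Tq$. Take the inverse image under $T$ of the cone given by Theorem 2.3. $\square$

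For an $n\times n$ matrix $M$ put

$$L_M(y)=My^+-y^-.$$

The solutions of $L_M(y)=-q$ correspond to those of (1.1) through $x=y^+$. If $M$ is an $R_0$-matrix, then $L_M$ is positively homogeneous and vanishes only at the origin, and one defines $\deg M=\deg L_M$. On the open orthant where $y_j>0$ exactly for $j\in S$, the Jacobian determinant of $L_M$ is $\det M_{SS}$. The empty determinant is $1$.

**3.2 Theorem** (The degrees of linear complementarity maps) Every $n\times n$ $R_0$-matrix satisfies $|\deg M|\le\beta_n$. For $n\ge2$, every integer from $-\beta_n$ to $\beta_n$ is the degree of such a matrix.

*Proof* (Upper bound) The open set of Lemma 3.1, applied to $L_M$, contains a regular value. Now use (3.1).

(Attainment) For $c>0$ in $R^n$ write $c(S)=\sum_{j\in S}c_j$, and suppose that no $c(S)$ equals $1$. Let

$$M=ec^T-I. \tag{3.3}$$

Then $\det M_{SS}=(-1)^{|S|}(1-c(S))\ne0$ for all $S$, so $M$ is an $R_0$-matrix.

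Take $q=e$. If a solution $x$ of (1.1) has support $S$, then $x_j=\tau$ for $j\in S$, where $\tau=1+c^Tx>0$. This forces $\tau(1-c(S))=1$, and so $c(S)<1$. Conversely, each $S$ with $c(S)<1$ gives a solution, with $(Mx+e)_j=\tau>0$ for $j\notin S$. Hence $-e$ is a regular value of $L_M$, and

$$\deg M=\sum_{S:\ c(S)<1}(-1)^{|S|}. \tag{3.4}$$

Let $k=\lfloor n/2\rfloor\ge1$ and $c=e/(k+\frac12)$. Then

$$\deg M=\sum_{l=0}^k(-1)^l\binom nl=(-1)^k\binom{n-1}{k}=(-1)^k\beta_n.$$

Perturb $c$ slightly so that all subset sums are distinct. Then replace $c$ by $sc$, and let $s$ decrease from $1$ toward $0$. Sets enter the sum (3.4) one at a time, and for small $s$ the sum is $0$. So all integers between $0$ and $(-1)^k\beta_n$ occur.

All these matrices have $M_{11}<0$. Let $M'$ be obtained from one of them by a principal pivot on $M_{11}$. This exchanges $x_1$ and $w_1$ in the system $w=Mx$, so that

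$$L_{M'}(-y_1,y_2,\dots,y_n)=G\,L_M(y),\qquad G=(-Me_1\ \ e_2\ \cdots\ e_n)^{-1}.$$

Here $\det G=-1/M_{11}>0$, while the reflection of $y_1$ reverses orientation. Thus $M'$ is an $R_0$-matrix with $\deg M'=-\deg M$. $\square$

When $|\deg M|=\beta_n$, problem (1.1) has at least $\beta_n$ solutions for every generic $q$. Equality then holds in (2.7), and by the proof of Theorem 2.3 it also holds in Theorem 2.2. So Theorems 2.2 and 2.3 and Corollary 2.4 are all sharp.

## 4. The Index of a Locally Unique Solution

Let $X\subset R^n$ be a polyhedron and let $F:R^n\to R^n$ be continuous. The variational inequality asks for $\bar x\in X$ with

$$F(\bar x)^T(x-\bar x)\ge0\qquad\text{for all } x\in X. \tag{4.1}$$

For $X=R^n_+$ this is the nonlinear complementarity problem. When $F$ is the gradient of a quadratic function, it describes the Karush-Kuhn-Tucker points of a quadratic program.

Let $\Pi_X$ be the Euclidean projection onto $X$. The solutions $\bar x$ of (4.1) correspond, through $\bar y=\bar x-F(\bar x)$, to the zeros of Robinson's normal map [15]

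$$\Phi(y)=F(\Pi_Xy)+y-\Pi_Xy.$$

The *index* of a locally unique solution $\bar x$ is the Brouwer degree of $\Phi$ on a small ball around $\bar y$.

The *critical cone* $\Gamma$ at $\bar x$ consists of the vectors of the tangent cone of $X$ at $\bar x$ that are orthogonal to $F(\bar x)$. We use the standard identity [4, Section 4.1]

$$\Pi_X(\bar y+h)=\bar x+\Pi_\Gamma h\qquad\text{for all sufficiently small } h.$$

Suppose $F$ is differentiable at $\bar x$, and let $M=\nabla F(\bar x)$. The identity gives

$$\Phi(\bar y+h)=L(h)+o(\|h\|),\qquad L(h)=M\Pi_\Gamma h+h-\Pi_\Gamma h. \tag{4.2}$$

The map $L$ vanishes only at the origin if and only if

$$\left.\begin{array}{r}x\in\Gamma\\ u^TMx\ge0\ \text{ for all } u\in\Gamma\\ x^TMx=0\end{array}\right\}\Longrightarrow x=0. \tag{4.3}$$

For affine $F$ the remainder in (4.2) is zero near the origin. In that case (4.3) is equivalent to local uniqueness.

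**4.1 Theorem** (Index bound over polyhedra) Let $\bar x$ solve (4.1), let $F$ be differentiable at $\bar x$, and let (4.3) hold. If the critical cone has $m$ facets, then $\bar x$ is locally unique and its index is at most $\beta_m$ in absolute value.

*Proof* By (4.3) and homogeneity, $\|L(h)\|\ge\gamma\|h\|$ for some $\gamma>0$. By (4.2), $\bar y$ is an isolated zero of $\Phi$ and the index equals $\deg L$.

Let $W$ be the linear span of $\Gamma$. Write $\Gamma=\{x\in W\mid Gx\ge0\}$, where $G$ has one row for each facet. There is $x^0\in W$ with $Gx^0>0$. For $r\in R^m$ define

$$\Gamma_r=\{x\in W\mid Gx\ge r\},\qquad L_r(h)=M\Pi_{\Gamma_r}h+h-\Pi_{\Gamma_r}h.$$

We first show that $\deg L_r=\deg L$. Choose $s\ge0$ with $s(Gx^0)_j\ge|r_j|$ for all $j$. Then

$$\Gamma+sx^0\subset\Gamma_r,\qquad \Gamma_r+sx^0\subset\Gamma.$$

Let $p=\Pi_\Gamma h$ and $p'=\Pi_{\Gamma_r}h$. The defining inequalities of these projections give

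$$(h-p)^T(p'+sx^0-p)\le0,\qquad (h-p')^T(p+sx^0-p')\le0.$$

Adding them, we get

$$\|p-p'\|^2\le s\|x^0\|\,(\|h-p\|+\|h-p'\|).$$

Hence $L_r(h)-L(h)=(M-I)(p'-p)=O(\|h\|^{1/2})$ as $\|h\|\to\infty$. The linear homotopy from $L$ to $L_r$ is therefore proper, and the degrees agree.

Next, for $x\in W$, $v\in W^\perp$ and $y\in R^m$, put

$$\tilde L(x,v,y)=(Mx+v-G^Ty^-,\ Gx-y^+)\in R^{n+m}.$$

This map has the form (3.2). Suppose $L_r(h)=q$, and let $x=\Pi_{\Gamma_r}h$. Since $h-x$ is normal to $\Gamma_r$ at $x$, we can write

$$h-x=v-G^Tu,\qquad v\in W^\perp,\quad u\ge0,\quad u^T(Gx-r)=0.$$

With $y=Gx-r-u$ we have $\tilde L(x,v,y)=(q,r)$ and $h=x+v-G^Ty^-$. Consequently

$$|L_r^{-1}(q)|\le|\tilde L^{-1}(q,r)|.$$

By Lemma 3.1 the right side is at most $\beta_m$ on a nonempty open set of pairs $(q,r)$. Fix an $r$ occurring in this set. The corresponding vectors $q$ form an open set, which contains a regular value of the piecewise affine map $L_r$. Now (3.1) gives $|\deg L|=|\deg L_r|\le\beta_m$. $\square$

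Now let $X=R^n_+$. As in [10], define

$$I=\{i\mid F_i(\bar x)>0\},\qquad J=\{i\mid \bar x_i>0\},\qquad K=\{i\mid \bar x_i=F_i(\bar x)=0\}.$$

The critical cone is $\{x\mid x_I=0,\ x_K\ge0\}$, which has $|K|$ facets. Condition (4.3) says that the system

$$\begin{gathered}M_{JJ}x_J+M_{JK}x_K=0,\qquad M_{KJ}x_J+M_{KK}x_K\ge0,\qquad x_K\ge0,\\ x_K^T(M_{KJ}x_J+M_{KK}x_K)=0\end{gathered} \tag{4.4}$$

has only the zero solution. This is the condition of [10, Theorems 3.1 and 4.1].

**4.2 Corollary** (Locally unique solutions of the linear complementarity problem) A locally unique solution of (1.1) with $|K|=k$ has index at most $\beta_k$ in absolute value. For $k\ge2$, every integer from $-\beta_k$ to $\beta_k$ occurs as such an index.

*Proof* The bound is a special case of Theorem 4.1. For attainment, take $n=k$ and $q=0$, and use Theorem 3.2. $\square$

The bound does not depend on $n$, and $M_{JJ}$ may be singular.

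**4.3 Corollary** (Splitting of solutions of the nonlinear complementarity problem) Let $\bar x$ solve (4.1) with $X=R^n_+$, and let $k=|K|$. Suppose that $F$ is continuously differentiable near $\bar x$ and that (4.4) has only the zero solution. Then the index of $\bar x$ is at most $\beta_k$ in absolute value.

Moreover, there are a neighborhood $V$ of $\bar x$ and a nonempty open set of vectors $q$ with the following property. For each such $q$ and all sufficiently small $t>0$, the problem with function $F+tq$ has at most $\beta_k$ solutions in $V$.

*Proof* The first assertion follows from Theorem 4.1.

For the second, note that the map $L$ of (4.2) has the form (3.2) with $y=h_K$. We take its pieces to be those given by the signs of $h_K$. By Lemma 3.1 there is a nonempty open set of $q$ such that $-q$ is a regular value with preimages $h^1,\dots,h^r$, where $r\le\beta_k$.

By (4.2) there are $\gamma,\epsilon>0$ with $\|\Phi(\bar y+h)\|\ge\gamma\|h\|$ for $\|h\|\le\epsilon$. Choose $V$ so that $\|x-F(x)-\bar y\|<\epsilon/2$ on $V$. For small $t$, the substitution $x-F(x)-tq=\bar y+th$ takes distinct solutions in $V$ to distinct vectors $h$ satisfying

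$$\Phi_t(h):=t^{-1}\Phi(\bar y+th)=-q,\qquad \|h\|\le\|q\|/\gamma.$$

As $t\to0$, the maps $\Phi_t$ converge to $L$ uniformly on bounded sets. So these vectors $h$ eventually lie in any prescribed balls around $h^1,\dots,h^r$.

On a small ball around $h^a$, no component of $h_K$ vanishes. There $\Phi_t$ is continuously differentiable for small $t$, and its Jacobian converges uniformly to the constant nonsingular Jacobian of $L$. Hence $\Phi_t$ is one-to-one on that ball for small $t$, and there are at most $r$ solutions. $\square$

For nonlinear $F$, local uniqueness alone gives no bound. Identify $R^2$ with the complex plane and let $F(x)=(x-\bar x)^p$ with $\bar x>0$. Then $K$ is empty, and $\bar x$ is a locally unique solution of index $p$.

## 5. Lower Level Sets of Quadratic Programs

By [10, Theorem 2.1], a Karush-Kuhn-Tucker point of a quadratic program is a locally unique minimizer exactly when the Hessian form is positive on all nonzero critical directions. When this fails, one may ask how complicated the set of directions of nonpositive curvature can be. For a pointed critical cone, this set is a lower level set of a quadratic function on a polytope. Since Corollary 2.4 counts solutions without signs, it bounds the whole homology of such a set.

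For a nonempty compact semialgebraic set $S$, let $b(S)$ be the sum of its reduced Betti numbers over a fixed field. We use two standard facts.

(a) Let $f$ be a smooth function on a simplex. Call a Karush-Kuhn-Tucker point *nondegenerate* if strict complementarity holds and the Hessian is nonsingular on the tangent space of its face. Suppose that the Karush-Kuhn-Tucker points with values in $[\alpha,\alpha']$ are nondegenerate and have values in $(\alpha,\alpha')$. Then $\{f\le\alpha'\}$ is obtained from $\{f\le\alpha\}$, up to homotopy, by attaching one cell for each of them. The dimension of the cell is the number of negative eigenvalues of the restricted Hessian [8].

(b) If nonempty compact semialgebraic sets $S_1\supset S_2\supset\cdots$ have semialgebraic intersection $S$, and $b(S_j)\le\beta$ for all $j$, then $b(S)\le\beta$. This holds because the Čech cohomology of $S$ is the direct limit of that of the $S_j$, and Čech and singular cohomology agree on these sets.

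**5.1 Theorem** (Betti numbers of lower level sets) Let $P$ be a polytope with $m\ge2$ facets, and let $f$ be a polynomial of degree at most two. If $S=\{x\in P\mid f(x)\le0\}$ is nonempty, then $b(S)\le\beta_m$. For every $m\ge2$, equality is attained with $P$ a simplex.

*Proof* (Simplices) Let $P=\Delta=\{x\in R^m\mid x\ge0,\ e^Tx=1\}$. Using $e^Tx=1$, write $f(x)=x^TQx$ with $Q$ symmetric. By Corollary 2.4 there is a generic $q<0$ for which (1.1), with $M=Q$, has at most $\beta_m$ solutions. Radial projection identifies $S$ with the set where $x^TQx\le0$ in the simplex

$$\Delta_q=\{x\mid x\ge0,\ -q^Tx=1\}.$$

A Karush-Kuhn-Tucker point $x$ of $x^TQx$ on $\Delta_q$ satisfies

$$Qx+sq\ge0,\qquad x^T(Qx+sq)=0,\qquad s=x^TQx.$$

If its value $s$ is positive, then $x/s$ solves (1.1) and determines $x$. So at most $\beta_m$ of these points have positive value.

Each of them is nondegenerate. Indeed, let $J$ be the support of $x$. Genericity of $q$ gives strict complementarity and the nonsingularity of $Q_{JJ}$. The tangent space of the face is

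$$\{h_J\mid q_J^Th_J=0\}=\{h_J\mid x_J^TQ_{JJ}h_J=0\}.$$

Since $x_J^TQ_{JJ}x_J\ne0$, the form $Q_{JJ}$ is nonsingular on this subspace.

Let $S_\eta=\{x\in\Delta_q\mid x^TQx\le\eta\}$. By (a), for all small $\eta>0$ the contractible set $\Delta_q$ is obtained from $S_\eta$ by attaching at most $\beta_m$ cells. The exact sequence of the pair gives $b(S_\eta)\le\beta_m$. By (b), $b(S)\le\beta_m$.

(Polytopes) Scale the $m$ facet slacks of $P$ by positive constants so that their sum is $1$. They identify $P$ affinely with a set $\{x\in\Delta\mid Ax=0\}$. Extend $f$ to a quadratic function on $\Delta$. The sets

$$S_j=\{x\in\Delta\mid f(x)+j\|Ax\|^2\le0\},\qquad j=1,2,\dots,$$

decrease to $S$, and $b(S_j)\le\beta_m$ by the first part. Now apply (b).

(Equality) Let $k=\lfloor m/2\rfloor$ and $f(x)=(k+\frac12)^{-1}-\|x\|^2$ on $\Delta$. The Karush-Kuhn-Tucker points are the barycenters of the faces, and all are nondegenerate. At the barycenter of a face with $l$ vertices, the restricted Hessian has $l-1$ negative eigenvalues. The value of $f$ there is negative for $l\le k$ and positive for $l>k$. By (a), the reduced Euler characteristic of $S$ is

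$$-1+\sum_{l=1}^k(-1)^{l-1}\binom ml=(-1)^{k+1}\beta_m.$$

Hence $b(S)\ge\beta_m$. $\square$
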